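# Efficient Inference on Granger Causality in a Latent High-dimensional Gaussian Vector Autoregression with Unknown Unit Roots and Cointegration

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a high-dimensional Gaussian vector autoregression whose coordinates are observed only through unknown increasing functions. The latent process may be stationary, integrated, or cointegrated with unknown rank. From the ranks of the data we construct a test of Granger non-causality that has the same local power as the best test based on the latent process itself. The test needs no bootstrap and can be applied to all pairs of series simultaneously. It rests on rank statistics that reproduce the sample autocorrelations of the unobserved increments to within $n^{-3/4}$, and to within $n^{-1}$ for stationary series, up to logarithmic factors. The exponent $3/4$ is optimal. The main tool is a concentration inequality for a Gaussian vector conditioned on its ranks, which involves the covariance matrix only through a bound on its inverse.

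**Keywords:** High-dimensional time series; Cointegration; Gaussian copula process; Semiparametric efficiency; De-biasing inference; Level crossings.

**JEL Codes:** C12, C14, C32

## 1 Introduction

Fan, Han, and Park (2020), henceforth FHP, consider the latent vector autoregressive (VAR) model

$$Z_t=AZ_{t-1}+E_t,\qquad X_t=(f_1(Z_{t,1}),\dots,f_d(Z_{t,d}))^\top. \tag{1.1}$$

Here $E_t$ is Gaussian, the $f_j$ are unknown increasing functions, only $X_1,\dots,X_n$ are observed, and $d$ may exceed $n$. Assuming $\|A\|_2<1$, they use Kendall's tau and a block bootstrap to test Granger non-causality.

Two questions remain. The first concerns stationarity. A leading example in FHP is a firm's value observed through its equity price, and such variables are ordinarily modeled as integrated or cointegrated. The second concerns power. Kendall's tau is inefficient, and it is not known how much must be lost because $Z_t$ is unobserved.

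We answer both questions. We allow an unknown number of unit roots and cointegrating relations, and we construct a test whose local power equals the Neyman–Pearson bound for a statistician who observes $Z_t$ (Theorem 3.2). The unknown transformations therefore cost no first-order power. The main conditions are sparsity and a separation condition on pairs of series. The latter holds automatically in the stationary model and in every fixed model. As far as we know, the efficiency result is new even in the setting of FHP.

The difficulty is that an integrated series has no stationary marginal distribution, so normal scores do not recover it. Its path covers about $\sqrt n$ unit intervals, visits each about $\sqrt n$ times, and $f_j$ must be learned on each of them. We show that any reconstruction of the increments of a random walk from its ranks has total squared error at least of order $\sqrt n$. The quadratic remainder in a plug-in sample correlation is thus as large as the sampling error.

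We avoid plugging in. For each pair of series we fit a rough Gaussian model from the signs of the increments, and we draw one path from it conditionally on the observed ranks. Under the true model, this draw and the latent path would be exchangeable, so no bias would arise. We prove that the sample correlations are nearly constant given the ranks. The exceptional probability is small enough to absorb the error in the fitted model. We then combine the correlations through a Yule–Walker system that is well conditioned for every cointegration rank.

For independent data in fixed dimension, efficiency of ranks in Gaussian copula models is due to Klaassen and Wellner (1997) and Hoff, Niu, and Wellner (2014). Chen, Wu, and Yi (2009) treat univariate stationary copula Markov chains. The closest high-dimensional result is Zhao (2026), who shows for independent data that normal-score correlations are within $(\log d+\log\log n)/n$ of the latent sample correlations. Düker, Lund, and Pipiras (2023) study stationary latent Gaussian count series. Granger and Hallman (1991) raised the problem of monotonically transformed integrated series, and Breitung (2001) gives rank tests for cointegration between such series. The rank tests of Breitung and Gouriéroux (1997) and Zhou, van den Akker, and Werker (2019) concern the unit root hypothesis. For observed processes, inference on VAR coefficients with unit roots is developed by Sims, Stock, and Watson (1990), Toda and Yamamoto (1995), and, in high dimensions, Hecq, Margaritella, and Smeekes (2023).

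We borrow several devices. Sampling latent Gaussian variables given their ranks is from Hoff (2007). Estimating correlations from signs is classical; see Kruskal (1958) and, for increments, Bandt and Shiha (2007). Rounding a pilot estimator is Le Cam's device. Our instruments are in the spirit of Phillips and Magdalinos (2009). The de-biasing step follows Neykov et al. (2018), as in FHP.

Section 2 constructs the correlation estimators and gives their rates. Section 3 develops the tests, Section 4 treats VAR($p$) models, and Section 5 concludes. All proofs are in the appendix.

We write $\|\cdot\|_q$ for vector norms, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The $j$-th unit vector is $e_j$, and $\Delta$ is the first difference. The standard normal distribution function, density, and quantiles are $\Phi$, $\phi$, and $z_\alpha$. Constants $c,C>0$ depend only on the constant $\kappa\ge1$ below, and on $p$ in Section 4. A parameter $L\ge\log n$ collects logarithmic factors. We write $a\lesssim b$ if $a\le CL^{K_0}b$ for an absolute constant $K_0$, and $a=\widetilde O(b)$ if $|a|\lesssim b$.

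## 2 Estimation Method and Asymptotic Properties

### 2.1 The Model and Granger Causality

Let $\eta_t=\Delta Z_t$. All parameters may depend on $n$.

**Assumption M (Latent Process).**

(i) The $E_t$ are i.i.d. $N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

(ii) There is a matrix $P$ such that $B_h:=A^h-P$ satisfies $\|B_h\|_2\le\kappa e^{-h/\kappa}$ for all $h\ge0$, and $(I-P)Z_t$ is the stationary process $U_t:=\sum_{h\ge0}B_hE_{t-h}$.

(iii) $\operatorname{Var}(\eta_{t,j})=1$ for every $j$.

(iv) No principal submatrix of $P\Sigma P^\top$ of order one or two has an eigenvalue in $(0,1/L)$.

**Assumption S (Sample).** We observe $X_1,\dots,X_n$ from (1.1), where each $f_j$ is strictly increasing.

**Assumption E (Scaling).** $\log(nd)\le L\le n^{c_0}$ for a sufficiently small absolute constant $c_0>0$.

By M(ii), $AP=PA=P^2=P$. Thus $Z_t$ is the sum of the random walk $PZ_t$ and the stationary process $U_t$, and the cointegration rank is $d-\operatorname{rank}P$. The matrix $P$ is unknown. Condition M(iii) is a normalization. After rescaling its coordinates, the model of FHP satisfies Assumption M with $P=0$.

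The matrix $P\Sigma P^\top$ is the long-run covariance of $\eta_t$. Condition M(iv) excludes a series that is almost but not exactly stationary, and a pair that is almost but not exactly cointegrated. It does not restrict relations among three or more series.

Since $f_j$ is injective, $X_{t,j}$ and $Z_{t,j}$ generate the same $\sigma$-field. For $k\ne m$, series $k$ therefore Granger causes series $m$, in the sense of conditional distributions, if and only if $A_{mk}\ne0$.

### 2.2 Estimators

Let $\Gamma(h)=\operatorname{Cov}(\eta_{t+h},\eta_t)$ and $F(\omega)=\sum_h\Gamma(h)e^{-ih\omega}$. An observer of $Z$ would compute

$$r_{jk}(h;Z)=\frac{S_{jk}(h)}{\{S_{jj}(0)S_{kk}(0)\}^{1/2}},\qquad S_{jk}(h)=\sum_{t=2}^{n-h}\eta_{t+h,j}\eta_{t,k}. \tag{2.1}$$

We approximate (2.1) separately for each set $\{j,k\}$ of one or two coordinates. The matrices in the next three steps are restricted to this set.

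**Step 1.** For $0\le h\le q:=\lceil\log^2n\rceil$ and $a,b\in\{j,k\}$, compute

$$\widetilde\Gamma_{ab}(h)=\sin\Big\{\frac{\pi}{2(n-1-h)}\sum_{t=2}^{n-h}\operatorname{sign}(\Delta X_{t+h,a})\operatorname{sign}(\Delta X_{t,b})\Big\},$$

rounded to the nearest multiple of $1/n$. Put $\widetilde\Gamma(-h)=\widetilde\Gamma(h)^\top$ and $F_1(\omega)=\sum_{|h|\le q}\widetilde\Gamma(h)e^{-ih\omega}$.

**Step 2.** In $F_1(0)$, set to zero each row and column whose diagonal entry is below $n^{-1/4}$. Then set to zero each eigenvalue below $n^{-1/4}$. Call the result $F_0$, and define

$$\widetilde F(\omega)=F_1(\omega)-F_1(0)+F_0-\mathbb 1(F_0=0)F_1'(0)\sin\omega .$$

If this fails to be positive definite for some $0<|\omega|\le\pi$, take $\widetilde F=I$.

**Step 3.** Draw a path $Z^*$ with centered stationary Gaussian increments of spectral density $\widetilde F$, conditionally on each of its coordinates having the observed ranks. Set

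$$\widehat\Gamma_{jk}(h)=r_{jk}(h;Z^*),\qquad \widehat\Gamma_{kj}(h)=r_{kj}(h;Z^*),\qquad\widehat\Gamma(-h)=\widehat\Gamma(h)^\top .$$

In terms of the gaps between order statistics, Step 3 draws a Gaussian vector of dimension at most $2(n-1)$ restricted to an orthant. This can be done to any polynomial accuracy in total variation in polynomial time (Lovász and Vempala, 2007).

### 2.3 Rates of Convergence

Let $\mathcal F(\kappa)$ be the class of twice differentiable spectral densities of real processes of dimension one or two such that

$$\kappa^{-1}\omega^2I\preceq F(\omega)\preceq\kappa I,\qquad\|F''(\omega)\|_2\le\kappa,\qquad|\omega|\le\pi .$$

The matrix $F(0)$ may have any rank. The first theorem needs neither an autoregressive structure nor M(iv).

**Theorem 2.1 (Concentration given the ranks).** Let $Z$ have centered stationary Gaussian increments with spectral density $F\in\mathcal F(\kappa)$. Let $R$ be its coordinatewise ranks over $t=1,\dots,n$. Given $Z$, draw $Z^*$ from the conditional law of $Z$ given $R$. For every $L\ge\log n$, with probability at least $1-e^{-L}$,

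$$\max_{j,k}\max_{0\le h\le L}|r_{jk}(h;Z^*)-r_{jk}(h;Z)|\lesssim n^{-3/4}.$$

If $F(0)=0$, the right side can be replaced by $n^{-1}$.

**Theorem 2.2 (Stochastic bound for $\widehat\Gamma$).** Suppose Assumptions M, S, and E hold. For all sufficiently large $n$, with probability at least $1-e^{-2L}$,

$$\max_{j,k\le d}\ \max_{0\le h\le L^6}|\widehat\Gamma_{jk}(h)-r_{jk}(h;Z)|\lesssim n^{-3/4}.$$

Over pairs of stationary coordinates, the right side can be replaced by $n^{-1}$.

The comparison is with the unobserved sample correlation, whose own error is of order $n^{-1/2}$. The next result shows that the exponent cannot be improved.

**Theorem 2.3 (Lower bound).** Let $Z$ consist of two independent standard Gaussian random walks. Every possibly randomized function $T$ of the ranks satisfies

$$\mathbb E\{T-r_{12}(0;Z)\}^2\ge\frac{1+o(1)}{3\pi}\,n^{-3/2}.$$

## 3 Inference on Granger Causality

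Put $B=\sum_{h\ge0}B_h$, $\Sigma_U=\operatorname{Var}(U_t)$, and $\Xi=\Sigma_U+P\Sigma P^\top$. Define

$$\Omega=\Xi^{-1}(I-P),\qquad\Omega'=\Xi^{-1}(I-B\Sigma\Xi^{-1})P .$$

In the stationary case, $\Omega=\operatorname{Var}(Z_t)^{-1}$ and $\Omega'=0$. Let $\beta_m^\top$ be row $m$ of $A-I$, and let $w_k=\Omega e_k$.

**Assumption I (Sparsity).** Each $\beta_m$ and each $w_k$ has at most $s\ge1$ nonzero entries. The norms $\|\beta_m\|_1$, $\|w_k\|_1$, and $\|\Omega'e_k\|_1$ are at most $L$.

For a single hypothesis, this is needed only for the relevant $m$ and $k$.

### 3.1 A De-biased Estimator and its Expansion

Let $M=\lceil L^5\rceil$. We center the levels at two averages from the past:

$$\zeta_t=Z_t-\frac1M\sum_{i=M+1}^{2M}Z_{t-i}=\sum_{i=0}^{2M-1}a_i\eta_{t-i},\qquad x_t=Z_t-\frac1M\sum_{i=3M+1}^{4M}Z_{t-i}=\sum_{i=0}^{4M-1}a_i'\eta_{t-i}.$$

Here $a_i=\min(1,2-i/M)$ and $a_i'=\min(1,4-i/M)$. Both processes are stationary. Let $J=\operatorname{Cov}(\zeta_t,x_t)$ and $b_m=\operatorname{Cov}(\zeta_t,\eta_{t+1,m})$. Whatever $P$ is, the equation $J\beta_m=b_m$ holds up to an exponentially small error. This suggests three steps.

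**Step 1.** Set $\widehat J=\sum_{i,i'}a_ia'_{i'}\widehat\Gamma(i'-i)$ and $\widehat b_m=\sum_ia_i\widehat\Gamma(-i-1)e_m$.

**Step 2.** For a tuning parameter $\lambda$, solve

$$\widehat\beta_m=\arg\min\{\|v\|_1:\|\widehat Jv-\widehat b_m\|_\infty\le\lambda\},\qquad\widehat w_k=\arg\min\{\|v\|_1:\|\widehat J^\top v-e_k\|_\infty\le\lambda\}.$$

**Step 3.** Set

$$\widetilde\theta_{mk}=\widehat\beta_{m,k}+\widehat w_k^\top(\widehat b_m-\widehat J\widehat\beta_m),\qquad\widehat\sigma_m^2=1-\widehat\beta_m^\top\widehat b_m .$$

Let $D_j=\{S_{jj}(0)/(n-1)\}^{1/2}$ be the sample scale of the latent increments.

**Theorem 3.1.** Suppose Assumptions M, S, E, and I hold. Let $\lambda=L^Kn^{-1/2}$ for a sufficiently large absolute constant $K$, and assume $sL^{2K+1}\le\sqrt n$. For all sufficiently large $n$, with probability at least $1-e^{-L}$, the following hold for all $m\ne k$:

$$\Big|\sqrt{n-1}\Big(\widetilde\theta_{mk}-A_{mk}\frac{D_k}{D_m}\Big)-\frac1{\sqrt{n-1}}\sum_{t=1}^{n-1}(w_k^\top U_t)E_{t+1,m}\Big|\le\frac CL, \tag{3.1}$$

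$$\|\widehat\beta_m-\beta_m\|_1\le Cs\lambda,\qquad|\widehat\sigma_m^2-\Sigma_{mm}|+\|\widehat w_k-w_k\|_1\le\frac C{L^2}. \tag{3.2}$$

The sum in (3.1) is a martingale, and its normalized variance is $v_{mk}:=\Sigma_{mm}\Omega_{kk}$. No long-run variance has to be estimated. Up to powers of $L$, the sparsity requirement is $s\ll\sqrt n$. The bootstrap test of FHP requires $s\ll n^{1/4}$.

### 3.2 Tests for Granger non-Causality and their Optimality

Define

$$T_{mk}=\frac{\sqrt{n-1}\,\widetilde\theta_{mk}}{(\widehat\sigma_m^2\widehat w_{k,k})^{1/2}},$$

with $T_{mk}=0$ if the expression is undefined.

**Theorem 3.2.** Suppose the conditions of Theorem 3.1 hold. Consider pairs $m\ne k$ with $\Omega_{kk}\ge1/\kappa$, and fix $\alpha\in(0,1)$.

(i) If $A_{mk}\sqrt{(n-1)/v_{mk}}\to\vartheta\in\mathbb R$, then $T_{mk}\Rightarrow N(\vartheta,1)$. In particular, $T_{mk}\Rightarrow N(0,1)$ under non-causality.

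(ii) Let $\mathcal H$ be any deterministic set of such pairs. Rejecting whenever $|T_{mk}|>z_{1-\alpha/(2|\mathcal H|)}$ gives familywise error at most $\alpha+o(1)$.

(iii) Let $A_{mk}=0$ and $\vartheta>0$. Consider the alternative with the same $\Sigma$, the same law of $Z_1$, and transition matrix

$$A+\vartheta\{(n-1)v_{mk}\}^{-1/2}\,\Sigma e_mw_k^\top ,$$

whose $(m,k)$ entry is $\vartheta\sqrt{v_{mk}/(n-1)}$. Every test based on $Z_1,\dots,Z_n$ with asymptotic level $\alpha$ at $A$ has power at most $\Phi(\vartheta-z_{1-\alpha})+o(1)$ against this alternative. The rank test $\mathbb 1(T_{mk}>z_{1-\alpha})$ attains this bound.

**Remark 3.3.** One has $\Omega_{kk}>0$ exactly when series $k$ is stationary or enters some cointegrating relation. Otherwise least squares has a nonstandard limit even for observed $Z$ (Sims, Stock, and Watson, 1990). Theorem 4.1 gives a test that needs no condition on $\Omega_{kk}$.

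## 4 Inference in the Latent VAR($p$) Model

Let $Z_t=\sum_{i=1}^pA_iZ_{t-i}+E_t$ with $p$ fixed. The stacked vector $(Z_t^\top,\dots,Z_{t-p+1}^\top)^\top$ follows a VAR(1) with the companion matrix and innovation covariance $\operatorname{diag}(\Sigma,0,\dots,0)$.

**Assumption M-p.** Conditions M(i) and M(iii) hold, M(ii) holds for the stacked process, and M(iv) holds for the long-run covariance of $\eta_t$.

Define the quantities of Section 3 for the stacked process, whose increment autocovariances are estimated blockwise by $\widehat\Gamma$. For distinct $m,k\le d$ and $p'\le p$, let $G=\{k,k+d,\dots,k+(p'-1)d\}$. With $\widehat\Omega_{GG}=(\widehat w_{b,a})_{a,b\in G}$, put

$$\mathcal W_n=(n-1)\,\widehat\sigma_m^{-2}\,\widetilde\theta_{mG}^\top\widehat\Omega_{GG}^{-1}\widetilde\theta_{mG}.$$

**Theorem 4.1.** Theorem 3.1 holds for the stacked process, for $m\le d$, with Assumption M-p in place of M. If $A_{i,mk}=0$ for all $i\le p'$ and $\lambda_{\min}(\Omega_{GG})$ is bounded away from zero, then $\mathcal W_n\Rightarrow\chi^2_{p'}$. The eigenvalue condition holds automatically when $p'<p$.

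Fitting one redundant lag, as in Toda and Yamamoto (1995), therefore gives a chi-square test for every cointegration rank.

## 5 Concluding Remarks

Unknown monotone transformations cost no first-order power in testing Granger non-causality, even in high dimensions and with unknown unit roots and cointegration. The reason is that the ranks determine the sample correlations of the latent increments much more precisely than those correlations determine the model.

The results have limits. The increments are Gaussian and have mean zero. Condition M(iv) is used only to fit the working model, and we do not know whether it can be removed. We claim no optimality for coefficients that an observer of $Z$ could estimate at rate $n$. The powers of $L$ have not been optimized, and finite-sample performance has not been studied.

## A Proofs

We take $n$ sufficiently large. A statement holds *with high probability* (w.h.p.) if, for each fixed $C'$, its multiplicative constants can be chosen so that it fails with probability at most $e^{-C'L}$. We may intersect $n^{O(1)}$ such events, and $(nd)^{O(1)}$ of them under Assumption E.

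Let $x=G_1\varepsilon$ and $y=G_2\varepsilon$ have covariance matrices $C_x$ and $C_y$, where $\varepsilon$ is standard Gaussian. Then $x^\top y$ is a quadratic form whose matrix has Frobenius norm at most $\|G_1\|_F\|G_2\|_2$ and spectral norm at most $\|G_1\|_2\|G_2\|_2$. Bernstein's inequality for weighted chi-square sums gives, w.h.p.,

$$|x^\top y-\mathbb Ex^\top y|\le C\big\{(L\|C_y\|_2\operatorname{tr}C_x)^{1/2}+L(\|C_x\|_2\|C_y\|_2)^{1/2}\big\}. \tag{A.1}$$

### A.1 Proofs in Section 2

#### A.1.1 Notation

For a scalar path $z_1,\dots,z_n$, let $g_i=z_{(i+1)}-z_{(i)}$ be the gaps between its order statistics. For a level $x$ and a sequence $W_t$, define

$$\chi_t(x)=\mathbb 1(z_t>x)-\mathbb 1(z_{t-1}>x),\qquad c(x)=\sum_{t=2}^n|\chi_t(x)|,\qquad N_W(x)=\sum_{t=2}^nW_t\chi_t(x).$$

Thus $c(x)$ counts the crossings of $x$. Write $\chi_{ti}$, $c_i$, and $N_{W,i}$ for the values of these functions on $[z_{(i)},z_{(i+1)})$. The first two depend only on the ranks, and

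$$\Delta z_t=\sum_i\chi_{ti}g_i,\qquad c_i\ge1,\qquad|c_{i+1}-c_i|\le2,\qquad c_{n-1}\le2. \tag{A.2}$$

If $F\in\mathcal F(\kappa)$ and $\tau^2=1/\kappa$, then $F-\tau^2|1-e^{i\omega}|^2I\succeq0$. All our statistics are invariant to translations of the path. We may therefore take

$$Z_t=Y_t+\tau\xi_t,\qquad\sum_{t=1}^nY_t=0, \tag{A.3}$$

where the $\xi_t$ are i.i.d. standard Gaussian and $Y$ is an independent Gaussian process. The increments of $Y$ are stationary, with spectral density at most $\kappa I$.

#### A.1.2 Proof of Theorem 2.1

The claim is trivial when $L$ exceeds a fixed power of $n$, so we assume $L\le n^{1/10}$. After changing $\kappa$, we may rescale the increments to unit variance. Let $\nu=\sqrt n$, or $\nu=1$ if $F(0)=0$. Fix $j,k,h$ and put $\gamma=\Gamma_{jk}(h)$. The lemmas used below are proved in Section A.1.5.

**Step 1.** We reduce the problem to the quadratic form

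$$Q=S_{jk}(h)-\tfrac\gamma2\{S_{jj}(0)+S_{kk}(0)\}.$$

By (A.1) and Taylor's theorem, w.h.p.

$$r_{jk}(h;Z)=\gamma+Q/(n-1)+\widetilde O(1/n). \tag{A.4}$$

**Step 2.** We define a set of regular paths. Given the ranks, $Q$ is a quadratic function of the gaps, by (A.2). Its derivative $\partial_iQ$ in a gap of coordinate $j$ equals $\sum_t\chi_{ti}\,\partial Q/\partial\eta_{t,j}$.

Suppose $j\ne k$. Except at $O(h)$ boundary indices,

$$\partial Q/\partial\eta_{t,j}=\eta_{t-h,k}-\gamma\eta_{t,j},\qquad\partial Q/\partial\eta_{t,k}=\eta_{t+h,j}-\gamma\eta_{t,k}.$$

If $j=k$, the derivative is the sum of these two expressions. In each case it is uncorrelated with the increment in which we differentiate, so Lemma A.2 applies. The boundary indices contribute $\widetilde O(1)$.

Let $\Theta$ be the inverse covariance matrix of the vector $z$ that stacks the path. By (A.3), $\|\Theta\|_2\le\kappa$. Since $\operatorname{Var}(\Theta z)=\Theta$, we have $\|\Theta z\|_\infty\lesssim1$ w.h.p.

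By Lemmas A.2 and A.3, there is a deterministic $\Lambda$ with $\kappa\le\Lambda\lesssim1$ such that w.h.p., in each coordinate and for all $i$,

$$\|\Theta z\|_\infty\le\Lambda,\qquad g_i\le\frac\Lambda{c_i},\qquad|\partial_iQ|\le\Lambda\sqrt{c_i},\qquad\sum_i\frac{g_i}{c_i}\le\Lambda,\qquad\sum_i\frac1{c_i}\le\Lambda\nu. \tag{A.5}$$

Let $\mathcal G$ be the set of paths satisfying (A.5).

**Step 3.** We show that $Q$ varies slowly on $\mathcal G$. Fix the ranks. In each coordinate, let $\mathcal T$ contain the even indices $a\le n-1$ with $c_{a-1}\ge16\Lambda^2$. On $\mathcal G$, these indices satisfy

$$g_{a-1}+g_a\le4\Lambda/c_{a-1}\le1/(4\Lambda).$$

Hence Lemma A.1 applies. Let $\delta_a$ and $\delta$ be as defined there.

Call gaps $a-1$ and $a$ *covered* if $a\in\mathcal T$. By (A.2), every other gap has $c_i\le16\Lambda^2+2$. Take $z,z'\in\mathcal G$ with the given ranks. A difference of values of a quadratic function equals the average of the two gradients applied to the difference of the arguments. Therefore

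$$\begin{aligned}|Q(z)-Q(z')|&\le\Lambda\sum_i\sqrt{c_i}\,|g_i-g_i'|\\&\lesssim\sum_{a\in\mathcal T}c_{a-1}^{-1/2}\delta_a+\sum_{i\text{ not covered}}\frac{g_i+g_i'}{c_i}.\end{aligned}$$

By Cauchy–Schwarz and (A.5), there is a deterministic $b\lesssim\sqrt\nu$ with

$$|Q(z)-Q(z')|\le b\{1+\delta(z,z')\}. \tag{A.6}$$

**Step 4.** Let $m(R)$ be a conditional median of $Q$. Outside an event of probability at most $4\mathbb P(\mathcal G^c)$, we have $\mathbb P(\mathcal G\mid R)\ge3/4$. The set $\mathcal G\cap\{Q\le m(R)\}$ then has conditional probability at least $1/4$. Lemma A.1 and (A.6) give, for $u>0$,

$$\mathbb P\big(\mathcal G\cap\{Q>m(R)+b(1+u)\}\mid R\big)\le4e^{-u^2/2}.$$

The lower tail is handled in the same way. Taking $u=C\sqrt L$ shows that $|Q(Z)-m(R)|\lesssim\sqrt\nu$ w.h.p.

The same bound holds for $Z^*$, which has the same law and the same ranks as $Z$. The theorem follows from (A.4) and a union bound over $j,k,h$. ∎

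#### A.1.3 Proof of Theorem 2.2

**Step 1.** We record the properties of $F$. We have $F=\Psi\Sigma\Psi^*$, where

$$\Psi(\omega)=P+(1-e^{-i\omega})\sum_hB_he^{-ih\omega},\qquad(I-Ae^{-i\omega})\Psi(\omega)=(1-e^{-i\omega})I .$$

The first formula shows that $\|\Gamma(h)\|_2\le Ce^{-c|h|}$ and that $\Psi$ is $C$-Lipschitz. The second gives $F(\omega)\succeq c\omega^2I$. The Lipschitz property gives $F(0)\preceq2F(\omega)+C\omega^2I$. Hence

$$F(\omega)\succeq c\{F(0)+\omega^2I\}. \tag{A.7}$$

These bounds pass to principal submatrices. From now on $F$ denotes the submatrix for $\{j,k\}$, so that $F\in\mathcal F(C)$.

**Step 2.** We bound the error of the pilot. Use (A.3). Each $\xi_t$ affects at most four terms of the sum defining $\widetilde\Gamma_{ab}(h)$. By the bounded differences inequality, this sum is w.h.p. within $C\sqrt{nL}$ of its conditional mean given $Y$.

Because $\Delta\xi_t$ has bounded marginal densities, that conditional mean is a $C\sqrt n$-Lipschitz function of the vector $\Delta Y$. Gaussian concentration places it within $C\sqrt{nL}$ of its expectation. Each term has expectation $(2/\pi)\arcsin\Gamma_{ab}(h)$ by Sheppard's formula (Kruskal, 1958). Together with the decay of $\Gamma$, this gives w.h.p.

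$$\max_{l=0,1,2}\ \sup_\omega\|F_1^{(l)}(\omega)-F^{(l)}(\omega)\|_2\lesssim n^{-1/2}. \tag{A.8}$$

**Step 3.** Fix a possible value of $F_1$ satisfying (A.8). We show that $\widetilde F$ has small *relative* error at every frequency.

By M(iv), $F_0$ and $F(0)$ have the same rank and the same zero rows, and $\|F_0-F(0)\|_2\lesssim n^{-1/2}$. Their kernels can differ only if $F(0)=vv^\top$, where both entries of $v$ are at least $L^{-1/2}$ in absolute value. In that case $F_0=\widehat v\widehat v^\top$ with $\|\widehat v-v\|_2\lesssim n^{-1/2}$. Multiply coordinate $a$ of $Z$ by $\widehat v_a/v_a=1+\widetilde O(n^{-1/2})$. This changes neither the ranks nor (2.1), and it preserves (A.7) and (A.8).

We may thus assume that $F_0$ and $F(0)$ have the same kernel. Let $\Pi$ be the orthogonal projection onto it, and let $H=\widetilde F-F$. If $F(0)=0$, then $F'(0)=0$ because $F\succeq0$. So in every case $H$ obeys the bound in (A.8). Moreover,

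$$H(0)\Pi=0,\qquad\Pi H'(0)\Pi=0 .$$

When $\Pi$ has rank at most one, the second identity holds because $H'(0)$ is $i$ times a real antisymmetric matrix. When $\Pi$ has rank two, it holds by the construction of $\widetilde F$.

Taylor's theorem, M(iv), and (A.7) now give, for every complex vector $u$,

$$|u^*H(\omega)u|\lesssim n^{-1/2}\{\|(I-\Pi)u\|_2+|\omega|\,\|\Pi u\|_2\}^2\lesssim n^{-1/2}\,u^*F(\omega)u .$$

Thus $(1-\epsilon)F\preceq\widetilde F\preceq(1+\epsilon)F$ with $\epsilon\lesssim n^{-1/2}$. In particular, $\widetilde F\in\mathcal F(C)$.

**Step 4.** We change measure. Let $\mathbb P$ and $\widetilde{\mathbb P}$ be the laws of the sample increments under $F$ and $\widetilde F$. Their covariance matrices inherit the preceding inequalities. The relative eigenvalues are therefore $1+\epsilon_i$ with $|\epsilon_i|\le2\epsilon$, and

$$\widetilde{\mathbb E}\Big(\frac{d\mathbb P}{d\widetilde{\mathbb P}}\Big)^2=\prod_i(1-\epsilon_i^2)^{-1/2}\le e^{8n\epsilon^2}=e^{\widetilde O(1)}.$$

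Adjoining a draw $Z^*$ from $\widetilde{\mathbb P}(\cdot\mid R)$ to both laws leaves this likelihood ratio unchanged. Apply Theorem 2.1 under $\widetilde{\mathbb P}$, with some $L'\ge L^6$ in place of $L$. By Cauchy–Schwarz, its conclusion fails under $\mathbb P$ with probability at most $e^{\widetilde O(1)-L'/2}$.

Because of the rounding, $F_1$ has at most $(2n+1)^{4(q+1)}=e^{\widetilde O(1)}$ possible values. Sum the failure probabilities over the values satisfying (A.8) and over all pairs. Taking $L'$ to be a large fixed power of $L$ proves the first claim. For a stationary pair, $\widetilde F(0)=0$, which gives the second. ∎

#### A.1.4 Proof of Theorem 2.3

**Step 1.** We bound the conditional covariance of the gaps from below. Consider the first walk, with increment vector $\eta$ and ranks $R$. In this step all moments are conditional on $R$.

The gaps have density proportional to $\exp(-g^\top Hg/2)$ on the positive orthant, where $H_{il}=\sum_t\chi_{ti}\chi_{tl}\ge0$. Put $V_i=g_i(Hg)_i-1$ and $m_i=\mathbb Eg_i$. For every polynomial $\varphi$, integration by parts gives $\mathbb E(V_i\varphi)=\mathbb E(g_i\partial_i\varphi)$. Hence

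$$\mathbb EV_i=0,\qquad\mathbb E(V_ig_l)=m_i\mathbb 1(i=l),\qquad\mathbb E(V_iV_l)=\mathbb 1(i=l)+H_{il}\mathbb E(g_ig_l).$$

The nonnegative symmetric matrix with entries $H_{il}\mathbb E(g_ig_l)$ has row sums equal to one. Therefore $\operatorname{Var}(V)\preceq2I$. Cauchy–Schwarz, applied to $\sum_ia_ig_i$ and $\sum_ia_im_iV_i$, gives

$$\operatorname{Var}\Big(\sum_ia_ig_i\Big)\ge\frac12\sum_ia_i^2m_i^2 .$$

By (A.2), $\operatorname{tr}\operatorname{Var}(\eta\mid R)\ge\frac12\sum_ic_im_i^2$.

**Step 2.** We average over $R$. We have $\mathbb E\sum_ic_im_i=\mathbb E\sum_t|\eta_t|=(n-1)\sqrt{2/\pi}$. Also $\sum_ic_i=\sum_t|R_t-R_{t-1}|$, where $R_t$ is the rank of $z_t$.

Each of $z_{t+l}$ and $z_{t-1-l}$ lies between $z_{t-1}$ and $z_t$ with probability at most $\mathbb E|\eta_t|/\sqrt{2\pi l}=1/(\pi\sqrt l)$. So $\mathbb E\sum_ic_i\le3(n-1)\sqrt n$. Cauchy–Schwarz yields

$$\mathbb E\operatorname{tr}\operatorname{Var}(\eta\mid R)\ge\frac{n-1}{3\pi\sqrt n}. \tag{A.9}$$

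**Step 3.** Write $\eta=\varrho v_1$ with $\varrho=\|\eta\|_2$. The ranks depend only on $v_1$, which is independent of $\varrho$. Since $\operatorname{Var}(\varrho)\le1$, the left side of (A.9) is at most $1+(n-1)\mathbb E\operatorname{tr}\operatorname{Var}(v_1\mid R)$.

Finally, $r_{12}(0;Z)=v_1^\top v_2$, where $v_2$ is independent of $v_1$ and uniform on the sphere. Conditioning on $R$ and $v_2$ gives

$$\mathbb E\{T-r_{12}(0;Z)\}^2\ge\frac{\mathbb E\operatorname{tr}\operatorname{Var}(v_1\mid R)}{n-1}\ge\frac1{(n-1)^2}\Big(\frac{n-1}{3\pi\sqrt n}-1\Big).$$

∎

#### A.1.5 Technical lemmas used in Section 2

The first lemma concerns an arbitrary vector $z\sim N(0,\Theta^{-1})$ whose entries are divided into groups. We condition on the ranks $R$ within each group. In each group, choose a set of even, non-extreme ranks $a$, possibly depending on $R$, and let $\mathcal T$ be the collection of all of them. For $a\in\mathcal T$, define $l_a>0$ and $\psi_a\in\mathbb R$ by

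$$l_a=z_{(a+1)}-z_{(a-1)},\qquad z_{(a)}=z_{(a-1)}+l_a\Phi(\psi_a).$$

For two vectors $z,z'$ with ranks $R$, put

$$\delta_a^2=\Big(\frac{l_a-l_a'}{l_a+l_a'}\Big)^2+\Big(\frac{\psi_a-\psi_a'}2\Big)^2,\qquad\delta(z,z')^2=\sum_{a\in\mathcal T}\delta_a^2 .$$

**Lemma A.1 (Concentration of the gaps).** Let $\Lambda\ge\max(1,\|\Theta\|_2)$. Let $\mathcal A$ and $\mathcal A'$ be Borel sets of vectors with ranks $R$ on which $\|\Theta z\|_\infty\le\Lambda$ and $\max_{a\in\mathcal T}l_a\le1/(4\Lambda)$. If $\delta\ge\delta_0$ on $\mathcal A\times\mathcal A'$, then

$$\mathbb P(\mathcal A\mid R)\,\mathbb P(\mathcal A'\mid R)\le e^{-\delta_0^2/2}.$$

Moreover, $|g_i-g_i'|\le2(l_a+l_a')\delta_a$ for $i\in\{a-1,a\}$.

*Proof.* Use as coordinates $x$ the variables $\psi_a$ and the order statistics whose ranks are not in $\mathcal T$. The domain of $x$ is convex, and each $l_a$ is linear in $x$. The conditional density is

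$$p(x)\propto e^{-\mathcal U(z(x))}\prod_{a\in\mathcal T}l_a\phi(\psi_a),\qquad\mathcal U(z)=\tfrac12z^\top\Theta z .$$

Take $z\in\mathcal A$ and $z'\in\mathcal A'$, and denote midpoints in the $x$ coordinates by bars. Let $u_a=(l_a-l_a')/(l_a+l_a')$ and $v_a=(\psi_a-\psi_a')/2$. Then

$$\frac{\bar l_a\phi(\bar\psi_a)}{\{l_a\phi(\psi_a)\,l_a'\phi(\psi_a')\}^{1/2}}=(1-u_a^2)^{-1/2}e^{v_a^2/2}\ge e^{\delta_a^2/2}.$$

Next, $z(\bar x)=(z+z')/2+\epsilon$, where $\epsilon$ vanishes outside $\mathcal T$ and

$$\epsilon_a=\bar l_a\Big\{\Phi(\bar\psi_a)-\frac{\Phi(\psi_a)+\Phi(\psi_a')}2-u_a\frac{\Phi(\psi_a)-\Phi(\psi_a')}2\Big\}.$$

Since $|\Phi'|\le2/5$ and $|\Phi''|\le1/4$, we have $|\epsilon_a|\le\bar l_a\delta_a^2/2$. As a difference of two numbers in $[0,\bar l_a]$, it also satisfies $|\epsilon_a|\le1/4$. Convexity of $\mathcal U$ gives

$$\mathcal U(z(\bar x))-\frac{\mathcal U(z)+\mathcal U(z')}2\le\Lambda\|\epsilon\|_1+\frac\Lambda2\|\epsilon\|_2^2\le\frac{\delta^2}4 .$$

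Hence $p(\bar x)\ge e^{\delta_0^2/4}\{p(x)p(x')\}^{1/2}$.

We finish as in Maurey (1991). The Prékopa–Leindler inequality (Prékopa, 1973) states that nonnegative measurable functions with $p_0((x+x')/2)^2\ge p_1(x)p_2(x')$ satisfy $(\int p_0)^2\ge\int p_1\int p_2$. Apply it with $p_0=e^{-\delta_0^2/4}p$, $p_1=p\mathbb 1_{\mathcal A}$, and $p_2=p\mathbb 1_{\mathcal A'}$.

The last assertion follows from $g_{a-1}=l_a\Phi(\psi_a)$ and $g_a=l_a\{1-\Phi(\psi_a)\}$. ∎

In the next two lemmas, $F\in\mathcal F(\kappa)$, the increments have unit variance, $\log n\le L\le n$, and $z$ is one coordinate of $Z$.

**Lemma A.2 (Weighted level crossings).** Let $W_t$ be a time-invariant linear combination of at most three variables $\eta_{t+h,j}$ with $|h|\le L$, with coefficients bounded by two. Suppose $\operatorname{Cov}(W_t,\Delta z_t)=0$. Then w.h.p., for all $i$,

$$g_i\lesssim1/c_i,\qquad|N_{W,i}|\lesssim\sqrt{c_i},\qquad\sum_i1/c_i\lesssim1+z_{(n)}-z_{(1)} .$$

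*Proof.* For now allow any value of $\rho=\operatorname{Cov}(W_t,\Delta z_t)$. By (A.3), write $z_t=y_t+\tau\xi_t$ for this coordinate. Split $W=W^Y+W^\xi$ and $\rho=\rho^Y+\rho^\xi$ accordingly. W.h.p., the path lies in $[-n^2,n^2]$, and $|W_t^Y|$, $|W_t^\xi|$, and $|\Delta z_t|$ are all $\lesssim1$. Until Step 5, $x$ ranges over a grid of mesh $1/n$ in this interval.

**Step 1.** We introduce a smooth occupation density. Put

$$h_t=\Phi\Big(\frac{y_t-x}\tau\Big),\qquad h_t'=\frac1\tau\phi\Big(\frac{y_t-x}\tau\Big),\qquad\ell(x)=1+\sum_{t=1}^nh_t' .$$

The function $\ell$ is defined for all real $x$. Separating the terms with $|y_t-x|>C\sqrt L$ shows that

$$1\le\ell\le Cn,\qquad|\ell'|\le C\sqrt L\,\ell. \tag{A.10}$$

For an interval $I$, let $\#I$ be the number of $t\le n$ with $z_t\in I$. Given $Y$, this is a sum of independent indicators with mean $\int_I(\ell-1)$. Apply Bernstein's inequality to intervals with endpoints on the grid, and bracket all other intervals by these. W.h.p., for all $I\subset[-n^2,n^2]$,

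$$\#I\lesssim1+\int_I\ell,\qquad\int_I(\ell-1)\lesssim1+\#I. \tag{A.11}$$

**Step 2.** We compute the conditional mean of $N_W(x)$. Let $V_t=W_t^Y-W_{t+1}^Y$. Summation by parts, followed by Gaussian integration by parts in $\xi$, gives

$$\mathbb E\{N_W(x)\mid Y\}=\sum_{t=1}^nV_th_t+\rho^\xi\sum_{t=1}^nh_t'+\widetilde O(1).$$

Here we used $\operatorname{Cov}(W_t^\xi-W_{t+1}^\xi,\tau\xi_t)=\rho^\xi$, which follows from stationarity.

Let $T_{st}=\operatorname{Cov}(\Delta y_s,W_t^Y)$ for $s,t\le n$. This Toeplitz matrix has diagonal $\rho^Y$ and $\|T\|_2\le C$. Stationarity gives $\operatorname{Cov}(\Delta y_s,V_t)=T_{st}-T_{s-1,t}$. Since $\sum_sy_s=0$,

$$H:=\operatorname{Cov}(y,V)=(I-\mathbf 1\mathbf 1^\top/n)\,T .$$

Consequently $\|H\|_2\le C$ and $\sum_t|H_{tt}-\rho^Y|\le C$.

Let $u(x)=\mathbb E\{c(x)\mid Y\}$. Since $|\Delta h_t|\le\mathbb E\{|\chi_t(x)|\mid Y\}$, another summation by parts gives

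$$h^\top\operatorname{Var}(V)\,h\le C\Big\{2+\sum_t(\Delta h_t)^2\Big\}\le C\{2+u(x)\}.$$

Also $\sum_t(h_t')^2\le C\ell(x)$. Put $\mathcal D=\sum_t(H_{tt}h_t'-V_th_t)$. By Lemma A.4 and Markov's inequality, w.h.p.

$$\lambda\mathcal D\le C\lambda^2\{\ell(x)+u(x)\}+CL$$

for all $\lambda=\pm c2^{-i}$ with $0\le i\le C\log n$. Choosing $|\lambda|$ of order $(\ell+u)^{-1/2}$ yields

$$\mathbb E\{N_W(x)\mid Y\}=\rho\,\ell(x)+\widetilde O\big(\sqrt{\ell(x)+u(x)}\big). \tag{A.12}$$

**Step 3.** We show that $u\lesssim\ell$. Let $\epsilon=L^{-1/2}$. A step that crosses $x$ either has length at least $\epsilon$ or ends within $\epsilon$ of $x$. Thus

$$c(x)\le\epsilon^{-1}N_{\Delta z}(x)+\#[x-\epsilon,x+\epsilon].$$

Take conditional expectations, and use (A.10) and (A.12) with $W=\Delta z$. This gives $u\lesssim\ell+\sqrt{\ell+u}$, and hence $u\lesssim\ell$.

**Step 4.** We bound the fluctuation given $Y$. Truncate $W_t^\xi$ at $C\sqrt L$. W.h.p. this leaves $N_W(x)$ unchanged, and it changes the conditional mean by at most one. The summands are then $\widetilde O(1)$, and their conditional second moments sum to $\widetilde O(u)$. They are conditionally independent within each residue class modulo $2\lceil L\rceil+3$.

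Bernstein's inequality in each class, and the same argument for $c(x)$, give w.h.p.

$$N_W(x)=\rho\,\ell(x)+\widetilde O\big(\sqrt{\ell(x)}\big),\qquad c(x)\lesssim\ell(x).$$

For $W=\Delta z$ we have $\rho=1$ and $N_W(x)\lesssim c(x)$. It follows that, for $W$ as in the lemma,

$$c(x)\lesssim\ell(x)\lesssim1+c(x),\qquad|N_W(x)|\lesssim\sqrt{\ell(x)}. \tag{A.13}$$

**Step 5.** By (A.10) and (A.11), a grid cell contains $\widetilde O(1)$ observations. So (A.13) extends to all $x\in[-n^2,n^2]$, which proves the bound on $N_{W,i}$.

An open gap contains no observation and has length at most $\max_t|\Delta z_t|\lesssim1$. Hence $g_ic_i\lesssim\int_{z_{(i)}}^{z_{(i+1)}}\ell\lesssim1$ by (A.11).

Finally, divide the range of the path into intervals $I$ of length $L^{-1/2}$. By (A.10) and (A.11), $\#I\lesssim\inf_I\ell$. By (A.13), each interval therefore contributes $\widetilde O(1)$ to $\sum_i1/c_i$. ∎

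**Lemma A.3 (Few levels are rarely crossed).** W.h.p., $\sum_ig_i/c_i\lesssim1$ and $z_{(n)}-z_{(1)}\lesssim\sqrt n$. If the spectral density of $\Delta z$ vanishes at zero, then w.h.p. $z_{(n)}-z_{(1)}\lesssim1$.

*Proof.* Let $f$ be this spectral density and let $\sigma^2=f(0)$. Since $f$ is even and $|f''|\le\kappa$, we have $|\sqrt{f(\omega)}-\sigma|\le C|\omega|$. Realize $\Delta z$ by applying the filter with transfer function $\sqrt f$ to the unit increments of a two-sided Brownian motion $\mathsf B$. Then

$$\operatorname{Var}\{z_t-z_1-\sigma\mathsf B(t-1)\}\le\frac1{2\pi}\int_{-\pi}^\pi\frac{\pi^2}{\omega^2}\{\sqrt{f(\omega)}-\sigma\}^2\,d\omega\le C .$$

With $b=C\sqrt L$, it follows that w.h.p.

$$|z_{\lfloor v\rfloor+1}-z_1-\sigma\mathsf B(v)|<b\qquad\text{for all }0\le v\le n-1. \tag{A.14}$$

This proves the bounds on the range. It also proves the first claim when $\sigma=0$, because $c_i\ge1$.

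Let $\sigma>0$, and let $T_i$ be the first time at which $\sigma\mathsf B$ reaches $ib$. For $1\le i\le i'$, let $G(i,i')$ count the downcrossings of $[(i-3)b,ib]$ by $\sigma\mathsf B$ during $[T_i,T_{i'}]$. This variable is geometric on $\{0,1,\dots\}$, with success probability $\varpi=3/(i'-i+3)$. Hence

$$\mathbb E\{1+G(i,i')\}^{-1}\le\varpi\{1+\log(1/\varpi)\}.$$

For $m\le n$, put $\mathcal S_m=\sum_{i=1}^m\{1+G(i,m)\}^{-1}$. We bound its moments by Kac's method. If $i_1\le\dots\le i_r\le i_{r+1}=m$, then $G(i_a,m)\ge G(i_a,i_{a+1})$. The latter variables are independent by the strong Markov property. Therefore $\mathbb E\mathcal S_m^r\le r!\,(C\log^2n)^r$, and w.h.p. $\max_{m\le n}\mathcal S_m\lesssim1$.

Now let $m\ge0$ be the largest index with $T_m\le n-1$. W.h.p. $m\le n$. By (A.14), $c(x)\ge G(i,m)$ whenever $2\le i\le m$ and $(i-2)b\le x-z_1\le(i-1)b$. Also $z_{(n)}-z_1\le(m+2)b$. Since $c(x)\ge1$ inside the range,

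$$\int_{z_1}^{z_{(n)}}\frac{dx}{c(x)}\le3b+2b\,\mathcal S_m\lesssim1 .$$

The part below $z_1$ is symmetric, and the two integrals sum to $\sum_ig_i/c_i$. ∎

**Lemma A.4.** Let $y,V\in\mathbb R^n$ be jointly centered Gaussian, and let $H=\operatorname{Cov}(y,V)$. Let $h$ be a continuously differentiable function, applied entrywise, with $|\lambda|\,\|H\|_2\sup|h'|\le1/2$. Then

$$\mathbb E\exp\Big[\lambda\sum_t\{H_{tt}h'(y_t)-V_th(y_t)\}-\lambda^2\|H\|_2^2\sum_th'(y_t)^2-\frac{\lambda^2}2h(y)^\top\operatorname{Var}(V)h(y)\Big]\le1 .$$

*Proof.* We use a finite-dimensional form of the change of variables of Ramer (1974). Write $y=G_1\varepsilon$ and $V=G_2\varepsilon$ with $\varepsilon$ standard Gaussian, and consider the map

$$\varepsilon\mapsto\varepsilon+\lambda G_2^\top h(G_1\varepsilon).$$

Its value determines $y+\lambda Hh(y)$. This determines $y$, because $\lambda Hh$ is a contraction, and hence it determines $\varepsilon$. So the map is injective.

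Its Jacobian determinant is $\det(I+\mathcal M)$ with $\mathcal M=\lambda\operatorname{diag}\{h'(y)\}H$. Integrating the Gaussian density over the image gives

$$\mathbb E\Big[\det(I+\mathcal M)\exp\Big\{-\lambda V^\top h(y)-\frac{\lambda^2}2h(y)^\top\operatorname{Var}(V)h(y)\Big\}\Big]\le1 .$$

Since $\|\mathcal M\|_2\le1/2$, the power series of the logarithm gives $\log\det(I+\mathcal M)\ge\operatorname{tr}\mathcal M-\|\mathcal M\|_F^2$. The claim follows. ∎

### A.2 Proofs in Section 3

#### A.2.1 Proof of Theorem 3.1

Fix $m,k$ and drop these subscripts from $\beta$, $w$, $b$, and $\widetilde\theta$. We work on the event of Theorem 2.2. All other events below hold w.h.p., so the bounds are simultaneous in $m,k$. We call a term *negligible* if its Euclidean or spectral norm is at most $Ce^{-cM}$.

**Step 1.** We analyze the population system. Since $B_0=I-P$,

$$CI\succeq\Xi\succeq(I-P)\Sigma(I-P)^\top+P\Sigma P^\top\succeq\Sigma/2 .$$

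From $PB_h=0$ we get $P\Xi=P\Sigma P^\top=\Xi P^\top$ and $(I-P)\Xi=\Sigma_U$. Consequently

$$\Omega=(I-P)^\top\Xi^{-1}(I-P),\qquad\Omega P=0,\qquad\Omega\Sigma_U\Omega=\Omega. \tag{A.15}$$

We also have $\beta^\top P=0$ and $\|\beta\|_2+\|w\|_2\le C$. Let $\bar U_t$ and $\bar U_t'$ be the averages of $U_{t-i}$ over $M<i\le2M$ and over $3M<i\le4M$. Then

$$w^\top\zeta_t=w^\top U_t-w^\top\bar U_t,\qquad u_{t+1}:=\eta_{t+1,m}-\beta^\top x_t=E_{t+1,m}+\beta^\top\bar U_t'. \tag{A.16}$$

Write $\zeta_t=\sum_{h\ge0}G_hE_{t-h}$, where

$$G_h=A^h-\frac1M\sum_{i=M+1}^{2M}A^{h-i}\,\mathbb 1(h\ge i).$$

We have $G_h=A^h$ for $h\le M$, and $\|G_h\|_2\le Ce^{-(h-2M)/\kappa}$ for $h\ge2M$. Also $\sum_hG_h=\mu P$ with $\mu=(3M+1)/2$.

The average $\bar U_t'$ involves only $E_{t-h}$ with $h>3M$. Hence $b-J\beta=\operatorname{Cov}(\zeta_t,\bar U_t')\beta$ is negligible. The coefficient of $E_{t-h}$ in $x_t$ is bounded, and it equals $P+B_h$ for $h\le3M$. Up to a negligible term, $J$ therefore equals

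$$J_0=\mu P\Sigma P^\top+P\Sigma B^\top+\Sigma_U .$$

Completing the square in $\Sigma^{1/2}P^\top v$ gives

$$v^\top J_0v\ge v^\top\Xi v-\frac{\|\Sigma^{1/2}B^\top v\|_2^2}{4(\mu-1)}\ge c\|v\|_2^2. \tag{A.17}$$

Let $N=B\Sigma\Xi^{-1}P$, so that $PN=0$ and $NP=N$. Then $J_0^\top=(\mu P+N+I-P)\,\Xi$. Direct multiplication shows that the first factor has inverse $I-P+(P-N)/\mu$. Thus

$$J_0^\top w^\dagger=e_k,\qquad w^\dagger:=w+\Omega'e_k/\mu,\qquad\|w^\dagger-w\|_1\le L^{-4}. \tag{A.18}$$

**Step 2.** We bound the sample moments. Let $D=\operatorname{diag}(D_j)$ and $\beta^\circ=D\beta/D_m$. By (A.1), $S_{jl}(h)/(n-1)=\Gamma_{jl}(h)+\widetilde O(n^{-1/2})$. With Theorem 2.2, this gives

$$\|\widehat J-J_0\|_{\max}+\|\widehat b-b\|_\infty+\|D-I\|_{\max}+\|\beta^\circ-\beta\|_1\lesssim n^{-1/2}.$$

Let $\bar m=(n-1)^{-1}\sum_{t=1}^{n-1}\zeta_tu_{t+1}$. Replace $\widehat\Gamma$ by (2.1) in $\widehat b-\widehat J\beta^\circ$, and then adjust $O(M)$ boundary terms in each sum. Entrywise, this yields

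$$\widehat b-\widehat J\beta^\circ=D^{-1}\bar m/D_m+\widetilde O(n^{-3/4}).$$

Each coordinate of $\zeta_t$ has variance at most $CM$ and spectral density at most $CM^2$. The spectral density of $u_t$ is at most $C$, and $\mathbb E\bar m$ is negligible. By (A.1),

$$\|\bar m\|_\infty\le C\sqrt{ML/n}\le CL^3n^{-1/2},\qquad\|\widehat b-\widehat J\beta^\circ-\bar m\|_\infty\lesssim n^{-3/4}. \tag{A.19}$$

**Step 3.** We analyze the two linear programs. For $K\ge4$ large enough, $\beta^\circ$ and $w^\dagger$ are feasible. Both solutions then have $\ell_1$ norm at most $2L$.

For $v=\widehat\beta-\beta^\circ$, we obtain $\|J_0v\|_\infty\le3\lambda$. Minimality of $\|\widehat\beta\|_1$ gives $\|v\|_1\le2\sqrt s\,\|v\|_2$. By (A.17), $c\|v\|_2^2\le3\lambda\|v\|_1$. Hence $\|v\|_1\le Cs\lambda$.

For $v=\widehat w-w^\dagger$, we similarly have $\|J_0^\top v\|_\infty\le3\lambda$, and (A.18) gives $\|v\|_1\le2\sqrt s\,\|v\|_2+2L^{-4}$. Since $s\lambda\le L^{-K-1}$, the same argument yields

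$$\|\widehat w-w\|_1\le C(s\lambda+L^{-4})\le CL^{-4}.$$

We have $\eta_{t+1,m}=\beta^\top U_t+E_{t+1,m}$ and $\beta^\top\zeta_t=\beta^\top(U_t-\bar U_t)$. By M(iii), $1-\beta^\top b$ therefore differs negligibly from $\Sigma_{mm}$. Since $\|b\|_\infty\le C\sqrt M$,

$$|\widehat\sigma_m^2-\Sigma_{mm}|\le Cs\lambda\sqrt M+\widetilde O(n^{-1/2})\le CL^{-2}.$$

This proves (3.2).

**Step 4.** We have the identity

$$\widetilde\theta-\beta_k^\circ=\widehat w^\top(\widehat b-\widehat J\beta^\circ)+(e_k-\widehat J^\top\widehat w)^\top(\widehat\beta-\beta^\circ).$$

The last term is at most $Cs\lambda^2\le CL^{-1}n^{-1/2}$ in absolute value. By (A.19) and Step 3, the first term differs from $w^\top\bar m$ by at most $CL^{-1}n^{-1/2}$.

Expand $w^\top\bar m$ using (A.16). One of the four products is $(w^\top U_t)E_{t+1,m}$, which has mean zero. The means of the other three therefore have a negligible sum. In each of those three, both factors have bounded spectral density, and one factor has variance at most $C/M$. By (A.1), together they contribute at most

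$$C\{\sqrt{L/(Mn)}+L/n\}\le CL^{-1}n^{-1/2}.$$

Since $\beta_k^\circ=A_{mk}D_k/D_m$, this proves (3.1). ∎

#### A.2.2 Proof of Theorem 3.2

Let

$$\mathcal Z_{mk}=\{(n-1)v_{mk}\}^{-1/2}\sum_{t=1}^{n-1}(w_k^\top U_t)E_{t+1,m}.$$

By (A.15), this variable has mean zero and variance one. It is a Gaussian quadratic form whose eigenvalues are $O(n^{-1/2})$. Its $r$-th cumulant is therefore at most $r!\,(C/\sqrt n)^{r-2}$ in absolute value, for $r\ge3$. In particular, $\mathcal Z_{mk}\Rightarrow N(0,1)$. Part (i) now follows from Theorem 3.1.

For (ii), we use Lemma 2.3 of Saulis and Statulevičius (1991). For a standardized variable with these cumulant bounds, it shows that each tail probability at $x$ equals $\{1+o(1)\}\{1-\Phi(x)\}$, uniformly over $0\le x\le x_n$ whenever $x_n=o(n^{1/6})$.

With probability tending to one, $|T_{mk}-\mathcal Z_{mk}|\le C/L$ for all true null hypotheses in $\mathcal H$. The critical value is $O(\sqrt L)$, so shifting it by $C/L$ changes the normal tail by a factor $1+o(1)$. A union bound proves (ii).

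For (iii), note that $w_k^\top Z_t=w_k^\top U_t$ under the null, by (A.15). The log-likelihood ratio of $Z_1,\dots,Z_n$ is thus

$$\vartheta\mathcal Z_{mk}-\frac{\vartheta^2}{2(n-1)\Omega_{kk}}\sum_{t=1}^{n-1}(w_k^\top U_t)^2=\vartheta\mathcal Z_{mk}-\frac{\vartheta^2}2+o_{\mathbb P}(1),$$

by (A.1). The Neyman–Pearson lemma and Le Cam's third lemma give the power bound. Under the null, $T_{mk}=\mathcal Z_{mk}+o_{\mathbb P}(1)$. The third lemma then gives $T_{mk}\Rightarrow N(\vartheta,1)$ under the alternative, so the bound is attained. ∎

### A.3 Proof in Section 4

Let $\mathfrak A$ be the companion matrix and let $\mathfrak S=\operatorname{diag}(\Sigma,0,\dots,0)$. The proofs of Theorems 2.2 and 3.1 use invertibility of the innovation covariance in two places, which we check.

The first is the lower bound on $F$. Theorem 2.2 is needed only for the $d$ original series. Their transfer function $\Psi$ is the upper left block of that of the stacked process, so the decay and Lipschitz bounds are unchanged. The identity

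$$\Big(I-\sum_{l=1}^pA_le^{-il\omega}\Big)\Psi(\omega)=(1-e^{-i\omega})I$$

again gives $F\succeq c\omega^2I$. Hence Theorem 2.2 holds. It covers the lags now required, since $4M+p\le L^6$.

The second is the lower bound on $\Xi$. Writing $\mathfrak A^h=P+B_h$ gives

$$2p\,\Xi\succeq\sum_{h=0}^{p-1}\mathfrak A^h\mathfrak S(\mathfrak A^h)^\top .$$

The right side is the covariance of $p$ consecutive values of $Z$ given the earlier ones. It equals $\mathcal Q^{-1}(I_p\otimes\Sigma)\mathcal Q^{-\top}$, where $\mathcal Q$ is block triangular with blocks $I,-A_1,\dots,-A_{p-1}$. Since $\|\mathcal Q\|_2\le C$, we get $\Xi\succeq cI$.

The proof of Theorem 3.1 now applies with $\mathfrak A$, $\mathfrak S$, and $I_p\otimes D$ in place of $A$, $\Sigma$, and $D$. Apply the cumulant bound of Section A.2.2 to linear combinations over $G$. Under the null, it shows that

$$\sqrt{n-1}\,(\Sigma_{mm}\Omega_{GG})^{-1/2}\,\widetilde\theta_{mG}\Rightarrow N(0,I_{p'}).$$

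Together with (3.2), this gives $\mathcal W_n\Rightarrow\chi^2_{p'}$.

Finally, let $p'<p$, and let $a$ be supported on $G$, so that its last block is zero. Every vector in the range of $P$ is fixed by $\mathfrak A$ and therefore has $p$ equal blocks. If $v$ is the common block of $Pa$, then for each $i<p$,

$$\|(I-P)a\|_2^2\ge\|a_i-v\|_2^2+\|v\|_2^2\ge\tfrac12\|a_i\|_2^2 .$$

By (A.15), $a^\top\Omega a\ge c\|(I-P)a\|_2^2\ge c\|a\|_2^2/(2p)$. This proves Theorem 4.1. ∎
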